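\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\bo}[1]{\boldsymbol{#1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\n}{^{(n)}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Convergence of Regularization Parameters across Resolutions:\\
A Short Proof via Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Galerkin discretization of a first kind integral equation with a square
integrable kernel gives a linear system of size $n$, whose Tikhonov solution,
truncated at the numerical rank, depends on a parameter $\lambda$. A theorem of
Renaut, Horst, Wang, Cochran and Hansen states that the estimate of $\lambda$
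converges with $n$ when it is found by the discrepancy principle, the augmented
discrepancy principle, unbiased predictive risk estimation or generalized cross
validation. We give a short, self-contained proof. As in their theorem, the data,
noise variance and truncation threshold are fixed, the retained part of the data
is nonzero, and the discretization error in the kernel tends to zero. For the
predictive risk, the limiting minimizer must be unique in the closed search
range, which includes $\lambda=\infty$ if the range is unbounded; an example
shows that this cannot be omitted. The proof rests on the convergence of the
moments $\bo b^T(AA^T)^m\bo b$ and on the Weierstrass approximation theorem. It
uses no perturbation theory for singular vectors, and the singular values need
not be distinct.
\end{abstract}

\noindent\textbf{Keywords:} Tikhonov regularization, Parameter choice, Galerkin
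method, Singular value expansion, Method of moments

\noindent\textbf{AMS classification:} 65F22, 45B05

\section{Introduction}
The subject of this paper is the choice of the regularization parameter for the
first kind Fredholm equation
\begin{align}\label{fred}
(Kf)(s):=\int_{\Omega_t}H(s,t)f(t)\,dt=g(s),\quad s\in\Omega_s,
\end{align}
in which the data $g$ and the non-degenerate kernel $H$ are real and square
integrable. Such a kernel has a singular value expansion (SVE), see
\cite{smithies},
\begin{align}\label{sve}
H(s,t)=\sum_{i=1}^\infty\mu_iu_i(s)v_i(t),\quad \mu_1\ge\mu_2\ge\dots>0,\quad
\mu_i\to0,
\end{align}
with orthonormal systems $\{u_i\}$ and $\{v_i\}$. Solving \eqref{fred} means
dividing the coefficients $\hat g_i=\ip{u_i,g}$ by $\mu_i$, which magnifies any
error in $g$. One therefore discards the terms whose singular values do not
exceed a threshold $\epsilon$, and damps the rest by the Tikhonov filter with
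parameter $\lambda$. In a computation, the singular value decomposition (SVD) of
an $n\times n$ Galerkin matrix takes the place of \eqref{sve}, and a selection
rule applied to the discrete system returns a value $\lambda\n$.

Vogel \cite[Chapter 7]{vogel} studied such rules for large $n$, with stochastic
noise and algebraic decay rates. Renaut, Horst, Wang, Cochran and Hansen
\cite{RHWCH} assume no rates. Their main result,
\cite[Theorem 3.3]{RHWCH}, states for four rules that $\lambda\n$ tends to the
parameter $\lambda^*$ given by the limiting rule, and it is their basis for
estimating $\lambda$ on a coarse grid. Their proof starts from the error bounds of
P.~C.~Hansen \cite{hansen} for Galerkin singular values and singular functions,
which are quoted without proof. Four lemmas and a theorem on the numerical rank
then give convergence of the selection functionals, term by term, for each fixed
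$\lambda$. The bound for the singular functions involves the gaps
$\mu_i-\mu_{i+1}$, and so the $\mu_i$ are taken to be distinct. Later work
includes a general analysis of the approximation of singular functions
\cite{CGR}, and a study of the convergence of $\lambda$ with the number of terms
retained from a fixed matrix \cite{RHV}.

Here we prove the theorem without comparing any singular vector with a singular
function. The data enter the rules through sums $\sum_ih(\sigma_i)\beta_i^2$,
where $\sigma_i$ and $\beta_i$ are the discrete analogues of $\mu_i$ and
$\hat g_i$. For $h(\sigma)=\sigma^{2m}$ the sum is the moment
$\bo b^T(AA^T)^m\bo b$, which converges simply because products of convergent
operators converge. The Weierstrass theorem extends this to continuous $h$ with
$h(0)=0$, and the truncated filters may be taken continuous because no singular
value lies just above $\epsilon$. The argument allows $\lambda$ to vary with $n$.
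It therefore also justifies the passage from the functionals to their roots and
minimizers, which is left implicit in \cite{RHWCH}.

The tools are classical. Golub and von Matt \cite{GvM} treated selection
functionals through moments in order to evaluate them for one large matrix; see
also \cite{GS}. Passing from polynomials to continuous functions is the usual
argument of the functional calculus \cite[Chapter VII]{RS}, and the use of
accumulation points is standard in the convergence of minimization problems
\cite[Chapter 7]{RW}. Our contribution is to show that they can replace the
perturbation analysis on which \cite{RHWCH} relies.

The paper is arranged as follows. The discretization and the four rules are
defined in section~\ref{sec:background}. The proof is in
section~\ref{sec:theory}, which ends with the main result,
Theorem~\ref{thm:main}. The next two sections are complements: the midpoint rule
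for continuous kernels and data is treated in section~\ref{sec:practical}, and
the uniqueness condition is examined in section~\ref{sec:example}. We conclude in
section~\ref{sec:conclusions}.

\subsection{Notation}
A superscript $(n)$ marks a quantity at resolution $n$, and a star marks its
counterpart for the continuous problem. Vectors are bold, and $B^T$ is the
transpose or adjoint of $B$. We write $\ip{\cdot,\cdot}$ for the $L^2$ inner
product, $\|\cdot\|$ for the $L^2$ norm of a function or the norm of an operator,
$\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the maximum norm
on $[0,\mu_1]$. The parameter $\lambda$ ranges over the compact space
$[0,\infty]$, where $\lambda=\infty$ corresponds to the zero solution. The data
$g$, the noise variance $\zeta^2>0$, the discrepancy factor $\tau>0$ and the
threshold $\epsilon\in(0,\mu_1)$ do not depend on $n$.

\section{Background Material}\label{sec:background}
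\subsection{The Galerkin approximation}
For each $n$ let $\{\psi_i\}_{i=1}^n\subset L^2(\Omega_s)$ and
$\{\phi_j\}_{j=1}^n\subset L^2(\Omega_t)$ be orthonormal sets, which may change
with $n$, and let $Q\n$ and $P\n$ be the respective orthogonal projections onto
their spans. The Galerkin system $A\n\bo x\approx\bo b\n$ has entries
$a\n_{ij}=\ip{\psi_i,K\phi_j}$ and $b\n_i=\ip{\psi_i,g}$. Let
$\sigma\n_1\ge\dots\ge\sigma\n_n\ge0$ be the singular values of $A\n$, with left
and right singular vectors $\bo u\n_i$ and $\bo v\n_i$. These vectors are the
coordinates, with respect to $\{\psi_i\}$ and $\{\phi_j\}$, of orthonormal
functions $\tilde u\n_i$ and $\tilde v\n_i$. The operator $K\n=Q\n KP\n$ has the
kernel
\begin{align}\label{Hn}
H\n(s,t)=\sum_{i,j=1}^na\n_{ij}\psi_i(s)\phi_j(t)
=\sum_{i=1}^n\sigma\n_i\tilde u\n_i(s)\tilde v\n_i(t),
\end{align}
and the discrete data coefficients are
$\beta\n_i=(\bo u\n_i)^T\bo b\n=\ip{\tilde u\n_i,g}$.

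The discretization error is measured, as in \cite{hansen,RHWCH}, by
$\Delta\n=(\|H\|^2-\|A\n\|_F^2)^{1/2}$. Since $H\n$ is the orthogonal projection
of $H$ onto the span of the products $\psi_i\phi_j$, the Cauchy--Schwarz
inequality and the theorem of Pythagoras give
\begin{align}\label{normconv}
\|K-K\n\|\le\|H-H\n\|=\Delta\n.
\end{align}

\subsection{Rules for estimating the regularization parameter}
\begin{definition}[Numerical Rank]
The numerical ranks $p\n$ and $p^*$ are the numbers of indices $i$ for which
$\sigma\n_i>\epsilon$ and $\mu_i>\epsilon$, respectively.
\end{definition}
For $\sigma>0$ the Tikhonov filter is
$q(\lambda,\sigma)=\sigma^2/(\sigma^2+\lambda^2)$, with $q(\infty,\sigma)=0$. For
$k=1,2$ set
\begin{align*}
\eta\n_k(\lambda)=\sum_{i=1}^{p\n}\bigl(1-q(\lambda,\sigma\n_i)\bigr)^k(\beta\n_i)^2,
\quad
w\n(\lambda)=\sum_{i=1}^{p\n}q(\lambda,\sigma\n_i),
\quad
\rho\n=\sum_{i=p\n+1}^n(\beta\n_i)^2.
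\end{align*}
The rules in question are the Morozov discrepancy principle (MDP)
\cite{morozov}, the discrepancy principle for the augmented system (ADP)
\cite{MR}, unbiased predictive risk estimation (UPRE) \cite{vogel} and
generalized cross validation (GCV) \cite{GHW}. Their truncated functionals
\cite[(18)--(21)]{RHWCH} are
\begin{align*}
\text{MDP:}\quad&D\n=\eta\n_2, &
\text{UPRE:}\quad&U\n=\eta\n_2+2\zeta^2w\n,\\
\text{ADP:}\quad&C\n=\eta\n_1, &
\text{GCV:}\quad&G\n=\frac{n^2(\eta\n_2+\rho\n)}{(n-d\n)^2}.
\end{align*}
In \cite[(21)]{RHWCH} one has $d\n=p\n-w\n$, whereas the usual trace formula
gives $d\n=w\n$. We allow either choice, since only $0\le d\n\le p\n$ will be
used.

The functions $\eta_k^*$, $w^*$, $D^*$, $C^*$ and $U^*$ are defined by the same
formulae with $p^*$, $\mu_i$, $\hat g_i$ in place of $p\n$, $\sigma\n_i$,
$\beta\n_i$. The limiting GCV functional \cite[(22)]{RHWCH} is
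\begin{align}\label{Gstar}
G^*(\lambda)=\lim_{n\to\infty}\frac{n^2(D^*(\lambda)+\rho\n)}{(n-p^*+w^*(\lambda))^2}
=D^*(\lambda)+\lim_{n\to\infty}\rho\n.
\end{align}
The additive constant plays no role, and to minimize $G^*$ means to minimize
$D^*$.

\section{Theoretical Results}\label{sec:theory}
Throughout this section $c$ is a fixed number with $\epsilon<c<\mu_{p^*}$.

\subsection{Numerical rank}
We first check that the interval $(\epsilon,c]$ eventually contains no discrete
singular value. The inequalities \eqref{sandwich} are well known, see
\cite{hansen}; their short derivation is included.

\begin{lemma}[Numerical Rank]\label{lem:rank}
If $\Delta\n\to0$, then $\sigma\n_i\to\mu_i$ from below for each $i$. For all
large $n$, $\sigma\n_{p^*+1}\le\epsilon<c<\sigma\n_{p^*}$, and so $p\n=p^*$.
\end{lemma}
\begin{proof}
The $i$th singular value of a compact operator $B$ is
$\min\{\|B-R\|:\rank R<i\}$. Indeed, truncating the SVE attains this value, and
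any $R$ of rank less than $i$ annihilates a unit vector in the span of the first
$i$ right singular functions. For every such $R$ we therefore have
$\sigma\n_i\le\|Q\n(K-R)P\n\|\le\|K-R\|$ and, by \eqref{normconv},
$\mu_i\le\|K\n-R\|+\Delta\n$. Minimizing over $R$ gives
\begin{align}\label{sandwich}
\mu_i-\Delta\n\le\sigma\n_i\le\mu_i,\quad i\le n.
\end{align}
The claims follow because $\mu_{p^*+1}\le\epsilon<c<\mu_{p^*}$.
\end{proof}

\subsection{Convergence of the functionals}
\begin{lemma}[Convergence of $\eta$ and $w$]\label{lem:moments}
If $\Delta\n\to0$ and $\alpha_n\to\alpha$ in $[0,\infty]$, then
\begin{align*}
\eta\n_k(\alpha_n)\to\eta^*_k(\alpha),\quad k=1,2,\qquad\text{and}\qquad
w\n(\alpha_n)\to w^*(\alpha).
\end{align*}
The same holds when $n$ runs through a subsequence.
\end{lemma}
\begin{proof}
The claim for $w$ follows from Lemma~\ref{lem:rank} and the continuity of $q$ on
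$[0,\infty]\times[\epsilon,\mu_1]$. For continuous $h$ on $[0,\mu_1]$ put
\begin{align*}
S\n(h)=\sum_{i=1}^nh(\sigma\n_i)(\beta\n_i)^2,\qquad
S^*(h)=\sum_{i=1}^\infty h(\mu_i)\hat g_i^2.
\end{align*}
Both are linear in $h$, and at most $\|g\|^2\|h\|_\infty$ in modulus by Bessel's
inequality. For every integer $m\ge1$, \eqref{sve}, \eqref{Hn} and
\eqref{normconv} give
\begin{align}\label{moments}
S\n(\sigma^{2m})=\bigl\langle\bigl(K\n(K\n)^T\bigr)^mg,g\bigr\rangle
\longrightarrow\bigl\langle(KK^T)^mg,g\bigr\rangle=S^*(\sigma^{2m}).
\end{align}

Let $\chi$ be continuous, equal to $0$ on $[0,\epsilon]$ and to $1$ on
$[c,\infty)$. Set
\begin{align*}
h_\lambda(\sigma)=\chi(\sigma)\bigl(1-q(\lambda,\sigma)\bigr)^k,\qquad
h_\lambda(0)=0.
\end{align*}
Then $\eta^*_k(\lambda)=S^*(h_\lambda)$ and, by Lemma~\ref{lem:rank},
$\eta\n_k(\lambda)=S\n(h_\lambda)$ for all $\lambda$ once $n$ is large. Since
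$h_\lambda(\sigma)$ is continuous on the compact set $[0,\infty]\times[0,\mu_1]$,
we have $\|h_{\alpha_n}-h_\alpha\|_\infty\to0$. If $\pi$ is a polynomial in
$\sigma^2$ without constant term, then $S\n(\pi)\to S^*(\pi)$ by \eqref{moments},
and hence
\begin{align*}
\limsup_{n\to\infty}\bigl|S\n(h_{\alpha_n})-S^*(h_\alpha)\bigr|
\le2\|g\|^2\|h_\alpha-\pi\|_\infty.
\end{align*}
The right side can be made arbitrarily small by the Weierstrass approximation
theorem, applied to the function $x\mapsto h_\alpha(\sqrt x)$, which vanishes
at $0$.
\end{proof}

\subsection{Convergence of $\lambda\n$}
Minimization is over a fixed nonempty closed set $\Lambda\subseteq[0,\infty]$.
The unrestricted search is the case $\Lambda=[0,\infty]$, because by continuity a
minimizer over $(0,\infty)$ or $[0,\infty)$ is also a minimizer over
$[0,\infty]$.

\begin{theorem}[Convergence of $\lambda\n$]\label{thm:main}
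Let $\Delta\n\to0$, and let $\hat g_i\ne0$ for some $i\le p^*$. Suppose that one
of the following holds for all large $n$.
\begin{enumerate}
\item[(i)] $D\n(\lambda\n)=\zeta^2\tau$ and $D^*(\lambda^*)=\zeta^2\tau$.
\item[(ii)] $C\n(\lambda\n)=\zeta^2p\n$ and $C^*(\lambda^*)=\zeta^2p^*$.
\item[(iii)] $\lambda\n$ minimizes $U\n$ on $\Lambda$, and $\lambda^*$ is the
unique minimizer of $U^*$ on $\Lambda$.
\item[(iv)] $\lambda\n$ minimizes $G\n$ on $\Lambda$, and $\lambda^*$ minimizes
$G^*$ on $\Lambda$.
\end{enumerate}
Then $\lambda\n\to\lambda^*$. If uniqueness is dropped in (iii), every
accumulation point of $\{\lambda\n\}$ still minimizes $U^*$ on $\Lambda$.
\end{theorem}
\begin{proof}
Let $\lambda\n\to\bar\lambda\in[0,\infty]$ along a subsequence. As $[0,\infty]$ is
compact, it suffices to show that $\bar\lambda=\lambda^*$. We use
Lemma~\ref{lem:moments} to pass to the limit in the relation defining
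$\lambda\n$.

In cases (i) and (ii) this gives $D^*(\bar\lambda)=\zeta^2\tau$ and
$C^*(\bar\lambda)=\zeta^2p^*$, respectively. Both $D^*$ and $C^*$ are strictly
increasing, because $\hat g_i\ne0$ for some $i\le p^*$. Thus
$\bar\lambda=\lambda^*$.

In case (iii), $\bar\lambda\in\Lambda$, and for each $\lambda\in\Lambda$ the
inequality $U\n(\lambda\n)\le U\n(\lambda)$ becomes
$U^*(\bar\lambda)\le U^*(\lambda)$. This proves both assertions about the UPRE.

In case (iv), $0\le D\n+\rho\n\le\|g\|^2$ and $0\le d\n\le p^*$ for large $n$, so
that $G\n=D\n+\rho\n+O(1/n)$ uniformly in $\lambda$. The constant $\rho\n$ cancels
from $G\n(\lambda\n)\le G\n(\lambda)$, and in the limit
$D^*(\bar\lambda)\le D^*(\lambda)$ for all $\lambda\in\Lambda$. Since
$\bar\lambda\in\Lambda$ and $D^*$ is strictly increasing,
$\bar\lambda=\min\Lambda=\lambda^*$.
\end{proof}

Theorem~\ref{thm:main} contains \cite[Theorem 3.3]{RHWCH}. In addition to
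$\Delta\n\to0$, that result assumes distinct $\mu_i$ and the inequalities
$|\sigma\n_i-\mu_i|<\sigma\n_i$ and $|\beta\n_i-\hat g_i|<|\hat g_i|$. The last of
these forces $\hat g_i\ne0$, and this consequence, for a single $i\le p^*$, is all
that we keep of the three conditions. Uniqueness in (iii) is presupposed there by
the definition $\lambda^*=\argmin U^*$; see also section~\ref{sec:example}. The
boundary case $\mu_{p^*+1}=\epsilon$ is included.

\begin{remark*}
The objects in the theorem exist under the natural conditions. Minimizers exist
by compactness. If $\lambda^*<\infty$ in (i), then
$D\n(\infty)\to D^*(\infty)>\zeta^2\tau$ while $D\n(0)=0$, so a finite root
$\lambda\n$ exists for large $n$; case (ii) is the same. Finally, the constant in
\eqref{Gstar} exists when $\{u_i\}$ is complete, as is assumed in \cite{RHWCH}.
Indeed $\mu_i\|(I-Q\n)u_i\|=\|(I-Q\n)(K-K\n)v_i\|\le\Delta\n$, whence $Q\n g\to g$
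and $\rho\n=\|Q\n g\|^2-D\n(\infty)\to\|g\|^2-D^*(\infty)$.
\end{remark*}

\section{Practical Implementation}\label{sec:practical}
The downsampling algorithm of \cite{RHWCH} evaluates the Galerkin integrals by
the midpoint rule, whose error is left out of the analysis there. Let $\Omega_s$
and $\Omega_t$ be compact intervals, each divided into $n$ cells, with midpoints
$s_i$, $t_j$ and widths $ds_i$, $dt_j$. The system then has the entries
\begin{align}\label{midpoint}
a\n_{ij}=\sqrt{ds_i\,dt_j}\,H(s_i,t_j),\qquad b\n_i=\sqrt{ds_i}\,g(s_i).
\end{align}

\begin{corollary}[Midpoint Rule]
Let $H$ and $g$ be continuous, let the largest cell width tend to zero, and
suppose that $\epsilon$ is not a singular value of $H$. With these assumptions in
place of $\Delta\n\to0$, Theorem~\ref{thm:main} holds for \eqref{midpoint}.
\end{corollary}
\begin{proof}
Let $\psi_i$ and $\phi_j$ be the normalized indicator functions of the cells, let
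$K\n$ be the operator with kernel \eqref{Hn}, and put $g\n=\sum_ib\n_i\psi_i$. The
step functions $H\n$ and $g\n$ converge uniformly to $H$ and $g$. The minimum
formula in the proof of Lemma~\ref{lem:rank} gives
$|\sigma\n_i-\mu_i|\le\|K-K\n\|\to0$. Since now $\mu_{p^*+1}<\epsilon$, that lemma
remains true without the words ``from below''. Moreover
$\beta\n_i=\ip{\tilde u\n_i,g\n}$. The other two proofs therefore apply with
$[0,\mu_1+1]$ in place of $[0,\mu_1]$, with $g\n$ in place of $g$ on the left of
\eqref{moments}, and with $\sup_n\|g\n\|$ in place of $\|g\|$ in the bounds.
\end{proof}

\section{Illustration of the Uniqueness Condition}\label{sec:example}
For an unrestricted search, uniqueness in case (iii) has to be understood on
$[0,\infty]$. In the following example $U^*$ has exactly one finite minimizer and
every $\lambda\n$ is finite, yet $\lambda\n$ does not approach that minimizer.

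Take any orthonormal bases $\{u_i\}$ and $\{v_i\}$, and let $\epsilon=1/2$,
$\zeta^2=3/2$,
\begin{align*}
(\mu_1,\mu_2)=(\sqrt5,1),\quad(\hat g_1,\hat g_2)=(1,2),\quad\text{and}\quad
\mu_i=2^{-i},\quad\hat g_i=-4^{-i}\quad\text{for } i\ge3.
\end{align*}
Then $p^*=2$. For large $n$ use $\psi_i=u_i$ and $\phi_i=v_i$, $i\le n$, except
that
\begin{align*}
\psi_2=u_2\cos(1/n)+u_{n+1}\sin(1/n),\qquad
\phi_1=v_1\cos\gamma+v_{n+2}\sin\gamma.
\end{align*}
Here $\gamma\in(0,\pi/2)$ is fixed by $5\cos^2\gamma=(5-3\theta)\cos^2(1/n)$, where
$\theta=4-\ip{\psi_2,g}^2$ is positive and tends to $0$. We obtain
$A\n=\operatorname{diag}(\sqrt5\cos\gamma,\cos(1/n),\mu_3,\dots,\mu_n)$ and
$\gamma\to0$. Hence $\Delta\n\to0$, and the three further conditions of
\cite{RHWCH} listed after Theorem~\ref{thm:main} hold for large $n$.

Write $q_i=q(\lambda,\sigma\n_i)$. From
$(\sigma\n_1)^2=(5-3\theta)(\sigma\n_2)^2$ we have
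$q_1(1-q_2)=(5-3\theta)q_2(1-q_1)$, and therefore
\begin{align}
U\n(\lambda)&=(1-q_1)^2+(4-\theta)(1-q_2)^2+3(q_1+q_2)\nonumber\\
&=5-\theta+(q_1-2q_2)^2+\theta q_2(3q_1-q_2-1).\label{example}
\end{align}
The same calculation with $\theta=0$ gives
\begin{align*}
U^*(\lambda)=5+\left(\frac{3\lambda^2-5}{(\lambda^2+5)(\lambda^2+1)}\right)^2,
\end{align*}
whose minimizers are $\sqrt{5/3}$ and $\infty$. For fixed $n$ and
$\lambda\to\infty$, the square in \eqref{example} is $O(\lambda^{-4})$, while the
last term is negative and of exact order $\lambda^{-2}$. Thus
$\min U\n<5-\theta=U\n(\infty)$. Every minimizer $\lambda\n$ is consequently
finite and makes the last term negative, so that $2q_1\le3q_1-q_2<1$ there. This
means $\lambda\n>\sigma\n_1$, and hence $\liminf\lambda\n\ge\sqrt5>\sqrt{5/3}$.

\section{Conclusions and Future Work}\label{sec:conclusions}
The convergence theorem of \cite{RHWCH} follows from the convergence of the
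moments \eqref{moments}, polynomial approximation and an elementary bound on the
singular values. Individual singular functions need not converge, so their signs,
their multiplicities and the gaps between the retained singular values never
enter.

Like the original theorem, ours keeps $g$, $\zeta^2$ and $\epsilon$ fixed. In this
setting the GCV parameter tends to the left end of the search range, which is $0$
for an unrestricted search. We have not treated noise that is drawn afresh at
each resolution, or a threshold that decreases with $n$. A natural next step for
the latter would be a quantitative form of Lemma~\ref{lem:moments}.

\end{document}
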